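# Which Networks Admit Near-Optimal $\mathcal H_2$ Control with Short Messages and No Added Delay?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal $\mathcal H_2$ controllers for delay patterns are designed as if every measurement were forwarded to every station. This paper determines, for networks of bounded degree, when short messages can do nearly as well with no added delay. The plants are stable, have local noises and costs, are coupled along the links with bounded rank, and propagate signals no faster than the network does.

Suppose that there are $M$ stations, that the largest 2-connected block has $b$ of them, and that the condition number $\kappa$ is polynomial in $M$. Then a periodic linear controller sending $b\,\mathrm{polylog}(M)/\varepsilon$ real numbers per link and step is optimal to within a factor $1+\varepsilon$. Conversely, every such network with large $b$ has link delays and a plant for which any constant factor requires $b^{\Omega(1)}$ numbers.

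On a ring with unit delays, matching a controller that is $s\le M$ steps slower takes $M/(s+1)$ numbers in the worst case, up to logarithmic factors. The dependence on $\kappa$, at most logarithmic on trees, is exponential in a power of $\kappa$ on rings. The lower bounds also hold for nonlinear controllers, with messages counted in bits.

## 1 Introduction

A communication network constrains a decentralized controller through the speed of its links and through their width. Speed is well understood: if messages are at least as fast as the plant, the $\mathcal H_2$ problem is convex [3, 4]. Lamperski and Doyle [1] solved it with centralized Riccati equations and a quadratic program, assuming that all measurements eventually reach all stations. Taken literally, this assumption makes the traffic on a link grow with the whole network. This paper asks when that traffic is necessary.

### 1.1 Related Work

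The solution of [1] was extended to unstable plants in [2], where distributed realization is listed as an open direction. Controllers that copy the interconnection structure of the plant can be designed from sufficient matrix inequalities [5], but these give no comparison with the optimal cost. Eigenvector methods for reducing message dimension are used in distributed estimation [6]. Information rates for a single link are studied in [7].

### 1.2 Existing Solutions

The closest guarantees compare a structured controller with the centralized regulator. Under uniform stabilizability and detectability, optimal state feedback decays in space and can be truncated [8, 9]. Under spectral conditions, Riccati solutions have off-diagonal blocks of low numerical rank [10]. These results do not take the optimum for a given delay pattern as the benchmark, and they do not treat output feedback. I know of no earlier classification of networks by the width needed to approach that optimum.

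### 1.3 Contributions

The results concern the stable, locally coupled plants of Section 2.

The main result, Theorem 1, identifies the obstruction to short messages. For bounded degree, bounded coupling rank and polynomial condition number, polylogarithmic width suffices for all plants and link delays if and only if all 2-connected blocks have polylogarithmic size. In particular, closing a chain into a ring raises the worst-case width from polylogarithmic to linear.

Theorem 2 gives the rate at which delay can be traded for width on a ring. Theorem 3 shows that a ring needs only logarithmic width when $\kappa$ is fixed, but can need nearly linear width when $\kappa$ and the coupling rank are polylogarithmic.

Several tools are borrowed. The spectral factorizations follow [1]. The coding argument combines a determinant potential, familiar from [11], with greedy emptying in a cup game [12]. Covering shortest paths by hubs comes from distance labeling [13]. The Chebyshev expansion of an inverse is used as in [14].

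### 1.4 Overview

Section 2 sets up the problem. Section 3 treats compression of a single signal. Section 4 states the theorems and proves the upper bounds. Section 5 constructs the plants that give the lower bounds, and Section 6 concludes.

## 2 Problem

### 2.1 Preliminaries on $\mathcal H_2$

Write $G^\sim$ for the conjugate of $G$, and $\mathbb P_+$ for the projection of $\mathcal L_2$ onto $\mathcal H_2$, the span of $1,z^{-1},z^{-2},\dots$. The noise $w$ is unit white Gaussian noise.

For a random vector, $|x|^2=\mathbb E\,x^Tx$. For a process with periodic statistics, $\|x\|^2$ is the average of $|x(t)|^2$ over a period. For a periodic linear system, $\|E\|=\|Ew\|$, which is the $\mathcal H_2$ norm in the stable time-invariant case. Note that $\|G_1EG_2\|\le\|G_1\|_\infty\|E\|\|G_2\|_\infty$ for time-invariant $G_1,G_2$.

A stable rational $G$ with full column rank on the unit circle factors as $G=UW^{-1}$, where $U^\sim U=I$ and $U,W,W^{-1}$ are stable and rational. The transposed statement holds for full row rank.

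### 2.2 Formulation

The network is a connected undirected graph with $M\ge2$ stations and degrees at most $\Delta$, where $\Delta\ge2$. The link $ij$ has an integer delay $d_{ij}\ge1$, and $d(j,i)$ is the resulting shortest-path distance. A *block* is a maximal 2-connected subgraph or a bridge. The largest number of stations in a block is $b$. Thus $b=2$ for a tree and $b=M$ for a ring. The set of links leaving a set $\mathsf C$ is $\partial\mathsf C$.

The plant is

$$
\begin{aligned}
x_i(t+1)&=A_{ii}x_i(t)+\sum_{j\sim i}A_{ij}x_j(t+1-d_{ij})+B_{1i}w_i(t)+B_{2i}u_i(t),\\
\zeta_i(t)&=C_{1i}x_i(t)+D_{12,i}u_i(t),\qquad y_i(t)=C_{2i}x_i(t)+D_{21,i}w_i(t),
\end{aligned}
$$

with $\operatorname{rank}A_{ij}\le r$ for $j\ne i$, where $r\ge1$. The local dimensions are arbitrary and may be zero. Let $P_{11},P_{12},P_{21},P_{22}$ be the transfer matrices from $(w,u)$ to $(\zeta,y)$. Assume that the plant is stable, and that on the unit circle $P_{12}$ has full column rank and $P_{21}$ has full row rank.

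For an integer $s\ge0$, define

$$
J_s=\min\left\{\|P_{11}+P_{12}QP_{21}\|^2:\ Q_{ij}\in z^{-1-s-d(j,i)}\mathcal H_2\right\}.
$$

This is the model matching problem of [1]. The pattern is quadratically invariant, so $J_0$ is the optimal cost of time-invariant feedback over links of unlimited width. The cost $J_s$ is the optimum when every station is $s$ steps slower.

Assume that $J_0>0$, and define the condition number

$$
\kappa=\max\left\{2,\ \operatorname{cond}(P_{12})\operatorname{cond}(P_{21})\,\|P_{11}\|/\sqrt{J_0}\right\}.
$$

Here $\operatorname{cond}$ is the ratio of the largest to the smallest singular value over the unit circle.

### 2.3 Communication Constraints

A *linear controller of width $k$* sends at most $k$ real numbers per step in each direction of each link. Numbers sent from $j$ to $i$ at time $t$ arrive at time $t+d_{ij}$. Each is a linear combination, with time-varying coefficients, of what the sender has measured or received by time $t$. The input $u_i(t+1)$ is formed in the same way.

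A *$k$-bit controller* is defined likewise, with messages in $\{0,1\}^k$ and arbitrary measurable functions.

The cost of either kind is $\limsup_{N\to\infty}\frac1N\sum_{t<N}|\zeta(t)|^2$, starting from rest. The linear controllers constructed below are periodic, finite-dimensional and internally stabilizing.

## 3 Causal Compression

This section shows how to transmit a causal estimate of a low-rank signal with few numbers per step. The error is kept small relative to the noise already present in the estimate.

Let $\mathcal H$ be the closed real span of the components of $w(t)$, $t\in\mathbb Z$. Let $\Pi$ be a measurable function on the unit circle, with real Fourier coefficients, whose values are orthogonal projections of rank at most $\rho$. The rule $(Fw)(t)\mapsto(F\Pi w)(t)$ defines an orthogonal projection on $\mathcal H$. It commutes with time shifts and is also denoted by $\Pi$.

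Suppose that $VV^\sim=I$ and $H=H\Pi\in\mathcal L_2$, and set

$$
e=Vw,\qquad a=Hw,\qquad c=\mathbb P_+(HV^\sim)e .
$$

Then $e$ is white, and $c(t)$ is the projection of $a(t)$ onto the present and past of $e$.

A *code of size $k$ and period $N$* restarts every $N$ steps. At each step it emits $k$ linear combinations of the values of $e$ seen since the restart. Its output $\hat c(t)$ is linear in the numbers emitted since the restart.

**Lemma 1.** *Let $0<\eta\le1$, $\beta>0$ and $k>h>2\rho\ln(1+1/\eta)$. For every sufficiently large $N$, some code of size $k$ and period $N$ satisfies*

$$
\|\hat c-c\|^2+\frac1\eta\|\Pi(\hat c-c)\|^2\le\frac{h}{k-h}\left(\|(I-\Pi)c\|^2+\eta\|a\|^2\right)+\beta .
$$

*Proof.* It suffices to construct a code on $t\ge1$ whose long-run average obeys the bound without $\beta$. That code can then be truncated and repeated. The case $\Pi=0$ is trivial, and otherwise $\Pi\mathcal H$ has infinite dimension.

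Let $\mathbb P_t$ project onto the span of $e(1),\dots,e(t)$, and let $\hat{\mathbb P}_t$ project onto the span of the numbers emitted by time $t$. On $\Pi\mathcal H$, define the finite-rank operators $S_t=\Pi\mathbb P_t\Pi$ and $\hat S_t=\Pi\hat{\mathbb P}_t\Pi$. Then $0\preceq\hat S_t\preceq S_t\preceq I$. Put

$$
G(S)=(\eta+S)(1+\eta-S)^{-1}=(1+2\eta)(1+\eta-S)^{-1}-I .
$$

This function is operator monotone, and $G(S)^{-1}=(1+2\eta)(\eta+S)^{-1}-I$.

For $\hat S\preceq S$, the *levels* of $(S,\hat S)$ are the logarithms of the eigenvalues of $G(\hat S)^{-1}G(S)$, in decreasing order. They are nonnegative, and only finitely many are nonzero.

*Growth of the levels.* Let $\lambda_i$ be the levels of $(S_{t-1},\hat S_{t-1})$, and let $\ell_i$ be those of $(S_t,\hat S_{t-1})$. By the minimax principle, $\delta_i=\ell_i-\lambda_i\ge0$. The sum $\sum_i\delta_i$ is the increment at time $t$ of

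$$
\ln\det\left(G(0)^{-1}G(S_t)\right)=\ln\det(I+\Gamma_t/\eta)-\ln\det\left(I-\Gamma_t/(1+\eta)\right).
$$

Here $\Gamma_t$ is the covariance of $\Pi e(1),\dots,\Pi e(t)$, which has the same nonzero eigenvalues as $S_t$. It is block Toeplitz, and its symbol $V\Pi V^\sim$ lies between $0$ and $I$ and has rank at most $\rho$.

The matrix Szegő theorem [15] states that, for a bounded and uniformly positive symbol, the increments of the Toeplitz log-determinants converge to the mean log-determinant of the symbol. Hence $\sum_i\delta_i$ has a limit of at most $2\rho\ln(1+1/\eta)$. In particular, $\sum_i\delta_i\le h$ for large $t$.

*Encoder.* Let $g_1,\dots,g_k$ be independent eigenvectors for $\ell_1,\dots,\ell_k$. Emit $\mathbb P_tx_i$, where $x_i=(1+\eta-S_t)^{-1}g_i$. Then $\hat S_tx_i=S_tx_i$, and so $G(\hat S_t)g_i=G(S_t)g_i$. Also,

$$
G(\hat S_{t-1})\preceq G(\hat S_t)\preceq G(S_t).
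$$

Use coordinates in which the first of these forms is the identity and the last is diagonal. The middle form is then block diagonal. It agrees with the last form on the first $k$ coordinates and dominates the identity on the others. Therefore the levels of $(S_t,\hat S_t)$ are bounded, in order, by $\ell_{k+1},\ell_{k+2},\dots$. With $\alpha_t=\exp\ell_{k+1}$, it follows that

$$
G(S_t)\preceq\alpha_tG(\hat S_t). \tag{1}
$$

Let $p_t$ be the sum of $\exp(\text{level})-1$ over the levels of $(S_t,\hat S_t)$. For $i>k$, one has $\exp\ell_i-\exp\lambda_i\le\alpha_t\delta_i$. For $i\le k$, one has $\exp\lambda_i\ge\alpha_t(1-\delta_i)$. Thus, for large $t$,

$$
p_t-p_{t-1}\le\alpha_th-k(\alpha_t-1)=h-(k-h)(\alpha_t-1).
$$

Since $p_t\ge0$, the long-run average of $\alpha_t-1$ is at most $h/(k-h)$.

*Decoder.* Fix $t$, drop time indices, and let $a$ be one component of $a(t)$. Define

$$
c^0=\mathbb Pa,\qquad f=(\eta+\hat S)^{-1}(\eta+S)a,\qquad\hat c=\hat{\mathbb P}f,\qquad D=S-\hat S .
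$$

Then $\Pi(\hat c-c^0)=\eta(a-f)$ and $f-a=(\eta+\hat S)^{-1}Da$. Also, $|\hat c-c^0|^2=\langle f-a,\hat S(f-a)\rangle+\langle a,Da\rangle$. Therefore

$$
\begin{aligned}
|\hat c-c^0|^2+\tfrac1\eta|\Pi(\hat c-c^0)|^2
&=\left\langle a,\left(D+D(\eta+\hat S)^{-1}D\right)a\right\rangle\\
&=\left\langle(\eta+S)a,\left((\eta+\hat S)^{-1}-(\eta+S)^{-1}\right)(\eta+S)a\right\rangle\\
&\le\frac{\alpha_t-1}{1+2\eta}\left\langle a,(\eta+S)(1+\eta-S)a\right\rangle\\
&\le(\alpha_t-1)\left(|(I-\Pi)c^0|^2+\eta|a|^2\right).
\end{aligned}
$$

The first inequality uses (1) and the formula for $G^{-1}$. The second uses $\langle a,(S-S^2)a\rangle=|(I-\Pi)c^0|^2$.

By stationarity, $|c^0(t)-c(t)|\to0$. Summing over components and averaging over time proves the lemma. ∎

## 4 Decentralized Control over Narrow Links

This section states the three theorems and proves part (a) of each. Throughout, $0<\varepsilon\le1$. The lower bounds apply both to linear controllers of width $k\ge1$ and to $k$-bit controllers.

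**Theorem 1.** *Fix $\Delta$. There are positive constants $C_\Delta,c_\Delta,b_\Delta$ such that the following hold for every network of degree at most $\Delta$.*

*(a) For all link delays and all plants of Section 2, the cost $(1+\varepsilon)J_0$ is met by a periodic linear controller of width at most*

$$
C_\Delta\,b\,r\,\varepsilon^{-1}\log^4M\,\log(\kappa M).
$$

*(b) If $b\ge b_\Delta$, then there are link delays and a plant with $r=2$ and $\kappa\le M^{3/2}$ for which every controller has cost at least $c_\Delta b^{1/13}J_0/k$.*

**Theorem 2.** *Consider a ring with unit delays, and let $0\le s\le M$.*

*(a) For every plant of Section 2, the cost $(1+\varepsilon)J_s$ is met by a periodic linear controller of width*

$$
O\!\left(\left(\frac{M}{s+1}+\log M\right)r\,\varepsilon^{-1}\log^2M\,\log(\kappa M)\right).
$$

*(b) For even $M\ge4$, there is a plant with $r=2$ and $\kappa\le M^{3/2}$, independent of $s$, for which every controller has cost at least*

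$$
\frac{M}{56\,k\,(s+1)}\,J_s .
$$

**Theorem 3.** *Consider a ring with unit delays. There are absolute constants $C,c>0$ such that the following hold.*

*(a) For every plant of Section 2, the cost $(1+\varepsilon)J_0$ is met by a periodic linear controller of width at most $r(\kappa/\varepsilon)^{C\kappa}\log M$.*

*(b) For infinitely many $M$, there is a plant with $r=O(\log M)$ and $\kappa=O(\log^4M)$ for which every controller with $k\le cM/\log M$ has cost at least $3J_0$.*

The upper bounds come from dividing the controller into rectangular pieces. A *rectangle* consists of disjoint sets $\mathsf A$ and $\mathsf B$, the sources and the receivers, together with one or more stations called *hubs*. Its *rank* is

$$
\rho=2r\left(|\partial\mathsf A|+|\partial\mathsf B|\right).
$$

A *cover* is a family of $m$ rectangles such that each ordered pair $(j,i)$ with $j\ne i$ lies in exactly one product $\mathsf A\times\mathsf B$. For such a pair, let $\tilde d(j,i)$ be the minimum of $d(j,o)+d(o,i)$ over the hubs $o$ of its rectangle. Set $\tilde d(i,i)=0$.

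The *slack* of the cover is $\max(\tilde d-d)$. Its *depth* is the largest number of source sets containing one station. A *stream of size $k$* carries $k$ numbers per step from $\mathsf A$ to a hub and from there to $\mathsf B$, along shortest-path trees.

**Lemma 2.** *Suppose that a cover has one hub per rectangle, slack at most $s$ and depth at most $L$. Then the cost $(1+\varepsilon)J_s$ is met using $r$ numbers in each direction of each link and, for each rectangle, one stream of size*

$$
\left\lceil2\rho\left(1+(L+1)^2/\varepsilon\right)\ln(4m\kappa^2)\right\rceil .
$$

**Lemma 3.** *Suppose that a cover has at most $g$ hubs per rectangle and slack zero. Then the cost $(1+\varepsilon)J_0$ is met using $r$ numbers in each direction of each link and, for each hub of each rectangle, one stream of size at most $\rho\,(g\kappa/\varepsilon)^{Cg\kappa}$. Here $C$ is an absolute constant.*

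**Remark.** Lemma 3 applies to arbitrary graphs. The size of its streams does not depend on the number of stations, sensors or states in the rectangle.

### 4.1 From the Lemmas to the Theorems

*Proof of Theorem 1(a).* The network will be split recursively into *clusters*, each a connected union of blocks or a single station.

Let $\mathsf C$ be a cluster with $n\ge2$ stations, and choose a spanning tree of it. The largest branch at a centroid of this tree has between $(n-1)/\Delta$ and $n/2$ stations. Removing the link to that branch leaves two parts, each of size at most $1+(1-1/\Delta)(n-1)$.

Delete all links of the block that contains this link. The cluster falls into smaller clusters $\mathsf C_o$, one for each station $o$ of the block. Each lies within one of the two parts. For every $o$, add the rectangle $(\mathsf C_o,\mathsf C\setminus\mathsf C_o)$ with hub $o$. Every path between these two sets passes through $o$, so the slack is zero.

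The recursion ends within $L=\lceil\Delta\ln M\rceil$ levels and produces at most $2M$ rectangles. Each level adds at most $\Delta$ boundary links to a source or receiver set, so $\rho\le4r\Delta L$. Shortest paths between stations of a cluster stay in that cluster, so each link carries at most $bL$ streams. Lemma 2 gives the result. ∎

*Proof of Theorems 2(a) and 3(a).* An arc with at most $M/2+1$ stations is a shortest path. Its internal pairs can be covered by repeated halving, with a hub next to each split. This has slack zero, depth at most $\lceil\log_2M\rceil$, and at most $2\lceil\log_2M\rceil$ streams per link. Every set used here or below is an arc, so $\rho=8r$.

For Theorem 2(a), divide the ring into at most $2M/(s+1)+1$ arcs, each with at most $\lfloor s/2\rfloor+1$ stations. Cover each arc internally. Then pair each arc with its complement, using one end of the arc as the hub. Passing through that hub adds at most $s$ to a distance, so Lemma 2 applies.

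For Theorem 3(a), divide the ring into two halves and cover each internally. Pair each half with the other, using both ends of the source half as hubs. Lemma 3 applies with $g=2$. ∎

### 4.2 Reduction to Model Matching

Both lemmas use the following implementation. The stations simulate the plant with $w=0$ and the actual input $u$. This takes $r$ numbers in each direction of each link, and they arrive in time because the couplings have the link delays.

Subtracting the simulated output gives station $i$ its component of $y^0=P_{21}w$. Any stable periodic map $\hat Q$ from $y^0$ to $u$ then yields an internally stable loop with cost $\|P_{11}+P_{12}\hat QP_{21}\|^2$.

Let $\tilde Q$ solve the model matching problem with $Q_{ij}\in z^{-1-\tilde d(j,i)}\mathcal H_2$. Write $\Phi=P_{11}+P_{12}\tilde QP_{21}$ and $\tilde J=\|\Phi\|^2$. Then $J_0\le\tilde J\le J_s$. If $E=\hat Q-\tilde Q$ is periodic and obeys the same delays, then

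$$
\|P_{11}+P_{12}\hat QP_{21}\|^2=\tilde J+\|P_{12}EP_{21}\|^2. \tag{2}
$$

Indeed, the cross term depends only on the average of $E$ over its phases. That average is an admissible time-invariant perturbation, so the cross term vanishes.

Rescale $u$ and $y$ so that $\|P_{12}\|_\infty=\|P_{21}\|_\infty=1$. Since $-P_{12}\tilde QP_{21}$ is an orthogonal projection of $P_{11}$,

$$
\|\tilde Q\|^2\le\kappa^2J_0. \tag{3}
$$

The blocks $\tilde Q_{ii}$ are implemented locally by FIR truncations. Their error is arbitrarily small and is absorbed by the strict margins below.

For a rectangle with hub $o$, define

$$
D_{\mathsf A}=\operatorname{diag}_{j\in\mathsf A}\left(z^{-d(j,o)}I\right),\qquad D_{\mathsf B}=\operatorname{diag}_{i\in\mathsf B}\left(z^{-1-d(o,i)}I\right).
$$

Consider a code of size $k$ applied to $e=W_RD_{\mathsf A}y^0_{\mathsf A}$, which adds $D_{\mathsf B}W_L\hat c$ to $u_{\mathsf B}$. Here $W_L$ and $W_R$ are stable and rational.

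One stream of size $k$ implements this code. The message at time $t$ is a sum of contributions from the sources, and source $j$ knows its contribution at time $t-d(j,o)$. The contributions are added on the way to $o$. The sum reaches receiver $i$ at time $t+d(o,i)$, in time for use.

It remains to record how the coupling rank enters. Let $P_{12}^{\mathsf B}$ be the columns of $P_{12}$ for $u_{\mathsf B}$, and let $P_{21}^{\mathsf A}$ be the rows of $P_{21}$ for $y_{\mathsf A}$. Let $I_{\mathsf A}$ be the coordinate projection onto $w_{\mathsf A}$, and put

$$
Z=\Phi-P_{12}^{\mathsf B}\tilde Q_{\mathsf{BA}}P_{21}^{\mathsf A}.
$$

Then, almost everywhere on the unit circle,

$$
\operatorname{rank}\left(P_{21}^{\mathsf A}(I-I_{\mathsf A})\right)+\operatorname{rank}\left((P_{12}^{\mathsf B})^\sim ZI_{\mathsf A}\right)\le\rho. \tag{4}
$$

To see this, note that at all but finitely many frequencies, the outputs of a set $\mathsf C$ are linear functions of its own inputs and of $r|\partial\mathsf C|$ incoming signals. Hence the first rank is at most $r|\partial\mathsf A|$.

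For the second rank, split $\zeta$ into its components inside and outside $\mathsf B$. The outside rows of $P_{12}^{\mathsf B}$ have rank at most $r|\partial\mathsf B|$. In the system $Z$, the input $u_{\mathsf B}$ uses only components of $y^0$ outside $\mathsf A$, so it depends on $w_{\mathsf A}$ through at most $r|\partial\mathsf A|$ signals. The inside rows of $ZI_{\mathsf A}$ therefore have rank at most $r|\partial\mathsf A|+r|\partial\mathsf B|$. Adding the three bounds gives (4).

### 4.3 One Hub

*Proof of Lemma 2.* Fix a rectangle, and factor

$$
P_{12}^{\mathsf B}D_{\mathsf B}=UW_L^{-1},\qquad D_{\mathsf A}P_{21}^{\mathsf A}=W_R^{-1}V,
$$

with $U^\sim U=I$ and $VV^\sim=I$. The admissible blocks are $D_{\mathsf B}W_LFW_RD_{\mathsf A}$ with $F\in\mathcal H_2$. Such a block gives the closed loop $Z+UFV$. Since $\tilde Q$ is optimal, its block corresponds to

$$
F=-\mathbb P_+(U^\sim ZV^\sim).
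$$

At each frequency, let $\Pi_1$ project onto the row space of $V(I-I_{\mathsf A})$, and let $\Pi_2$ project onto the row space of $U^\sim ZI_{\mathsf A}$. These act on disjoint coordinates. By (4), $\Pi=\Pi_1+\Pi_2$ is a projection of rank at most $\rho$. By construction,

$$
V(I-\Pi)=V(I_{\mathsf A}-\Pi_2),\qquad U^\sim Z(I_{\mathsf A}-\Pi_2)=0. \tag{5}
$$

Take $H=-U^\sim Z\Pi$ in Section 3. Equation (5) gives $HV^\sim=-U^\sim ZV^\sim$, so $c=Fe$. It also gives $(I-\Pi)c=U^\sim\Phi(I_{\mathsf A}-\Pi_2)w$. Using (3) and the orthogonality of $\Phi$ and $UFV$,

$$
\|(I-\Pi)c\|^2\le\|\Phi I_{\mathsf A}\|^2,\qquad\|a\|^2\le\|Z\|^2\le(1+\kappa^2)\tilde J. \tag{6}
$$

Apply Lemma 1 to every rectangle, with a common period and with

$$
\eta=\frac1{m(1+\kappa^2)},\qquad h=2\rho\ln(4m\kappa^2).
$$

The stated stream size gives $h/(k-h)\le\delta$, where $\delta=\varepsilon/(L+1)^2$.

Index the rectangles by $\nu$, and write $\xi_\nu=\hat c_\nu-c_\nu$. The depth bound gives $\sum_\nu\|\Phi I_{\mathsf A_\nu}\|^2\le L\tilde J$. Hence (6) implies that

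$$
\sum_\nu\left(\|\xi_\nu\|^2+\tfrac1\eta\|\Pi_\nu\xi_\nu\|^2\right)\le\delta(L+1)\tilde J+m\beta. \tag{7}
$$

By (2), the excess cost is $\|\sum_\nu U_\nu\xi_\nu\|^2$. By (5), $(I-\Pi_\nu)\xi_\nu$ depends only on $w_{\mathsf A_\nu}$. Each noise source thus enters at most $L$ of these terms, and

$$
\Big\|\sum_\nu U_\nu(I-\Pi_\nu)\xi_\nu\Big\|^2\le L\sum_\nu\|\xi_\nu\|^2,\qquad
\Big\|\sum_\nu U_\nu\Pi_\nu\xi_\nu\Big\|^2\le m\sum_\nu\|\Pi_\nu\xi_\nu\|^2 .
$$

By Cauchy–Schwarz, the excess cost is at most $L+m\eta\le L+\frac12$ times the left side of (7). For small $\beta$, this is strictly less than $\varepsilon\tilde J$. ∎

### 4.4 Several Hubs

With several hubs, the admissible blocks are no longer described by one pair of spectral factors. Instead, the singular values of the optimal block will be shown to decay.

Write $\|X\|_{(p)}$ for the $\mathcal L_2$ norm, over the circle, of the Schatten $p$-norm of $X$. Two known facts are used. First, $\mathbb P_+$ is bounded for $\|\cdot\|_{(3/2)}$ by a constant independent of the matrix dimensions [16]. Second, complex interpolation with parameter $\vartheta$ between $p=2$ and $p=3/2$ gives $\|\cdot\|_{(p)}$ with $1/p=1/2+\vartheta/6$.

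*Proof of Lemma 3.* Here $\tilde J=J_0$. Fix a rectangle and write $Q=\tilde Q_{\mathsf{BA}}$. For each hub $o$, define the projection

$$
R_oX=D_{\mathsf B}\,\mathbb P_+(D_{\mathsf B}^\sim XD_{\mathsf A}^\sim)\,D_{\mathsf A}.
$$

Each $R_o$ keeps a set of Fourier coefficients of the entries, so these projections commute. The projection onto the admissible blocks is $R=I-\prod_o(I-R_o)$.

Set $\Omega=(P_{12}^{\mathsf B})^\sim P_{12}^{\mathsf B}$, $\Psi=P_{21}^{\mathsf A}(P_{21}^{\mathsf A})^\sim$ and

$$
X=\Omega Q\Psi-(P_{12}^\sim\Phi P_{21}^\sim)_{\mathsf{BA}}=-(P_{12}^{\mathsf B})^\sim Z(P_{21}^{\mathsf A})^\sim .
$$

The second expression and (4) show that $\operatorname{rank}X\le\rho$. The first expression and (3) show that, summing over rectangles,

$$
\sum_\nu\|X_\nu\|^2\le4\kappa^2J_0. \tag{8}
$$

Optimality says that $\mathcal WQ=RX$, where $\mathcal WY=R(\Omega Y\Psi)$. On the range of $R$, the operator $\mathcal W$ is self-adjoint with spectrum in $[\kappa^{-2},1]$. The generating function of the Chebyshev polynomials $T_n$ gives

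$$
\mathcal W^{-1}=\kappa\Big(I+2\sum_{n\ge1}q^nT_n(\mathcal V)\Big),\qquad
\mathcal V=\frac{1+\kappa^{-2}-2\mathcal W}{1-\kappa^{-2}},\qquad
q=\frac{\kappa-1}{\kappa+1}\le\exp(-2/\kappa).
$$

The operator $T_n(\mathcal V)R$ has norm at most $1$ for $p=2$. For $p=3/2$, multiplication by $\Omega$ or $\Psi$ is contractive, and multiplication by $D_{\mathsf A}$ or $D_{\mathsf B}$ is isometric. The Chebyshev recurrence therefore bounds the norm by $C_0^{g(n+1)}$, for an absolute constant $C_0\ge3$.

Interpolate with $\vartheta=1/(g\kappa\ln C_0)$, and put $\gamma=\vartheta/6=1/p-1/2$. The norm of $T_n(\mathcal V)R$ is then at most $\exp((n+1)/\kappa)$. Summing the series gives

$$
\|Q\|_{(p)}\le C\kappa^2\|X\|_{(p)}\le C\kappa^2\rho^\gamma\|X\|. \tag{9}
$$

Order the hubs, and write $Q=\sum_oQ_o$ with $Q_o=R_o\prod_{o'<o}(I-R_{o'})Q$. The same interpolation shows that each $Q_o$ satisfies (9), with a larger $C$.

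Let $Y_o$ keep the largest $K$ singular values of $Q_o$ at each frequency, chosen measurably and with conjugate symmetry. Then

$$
\|R_oY_o-Q_o\|\le\|Y_o-Q_o\|\le K^{-\gamma}\|Q_o\|_{(p)},\qquad\|Y_o\|\le\|Q\| .
$$

Apply Lemma 1 with a fictitious white input in place of $y^0_{\mathsf A}$. Take $V=D_{\mathsf A}$, $H=D_{\mathsf B}^\sim Y_o$, $\eta=1$ and $h=2K$, and let $\Pi$ project onto the row space of $Y_o$. The result is a periodic system $\hat Q_o$, implemented by a stream of size $k>2K$, with

$$
\|\hat Q_o-R_oY_o\|^2\le\frac{4K}{k-2K}\|Q\|^2+\beta .
$$

The error on this rectangle is therefore at most

$$
g\left(C\kappa^2(\rho/K)^\gamma\|X\|+2\sqrt{K/(k-2K)}\,\|Q\|+\sqrt\beta\right).
$$

Errors on different rectangles occupy different entries, so they are orthogonal. For a large absolute constant $C_1$, choose

$$
K=\left\lceil\rho\left(C_1g\kappa^3/\sqrt\varepsilon\right)^{1/\gamma}\right\rceil,\qquad k=\left\lceil C_1g^2\kappa^2K/\varepsilon\right\rceil .
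$$

For small $\beta$, (3) and (8) give $\|E\|^2<\varepsilon J_0$. Since $1/\gamma=O(g\kappa)$, Equation (2) proves the lemma. ∎

## 5 Examples

This section proves the lower bounds. Each plant has $n$ scalar sensors and $n$ scalar actuators, and $P_{22}=0$. Actuator $i$ is just too far from sensor $i$ to use its reading in time, although it can use the readings of all the others.

The plants are assembled from two operations. One coupling per link of a tree can broadcast a scalar, or can collect a weighted sum. Local delay lines make all travel times equal. The resulting plants are FIR, and hence stable.

### 5.1 A Bottleneck Inequality

Fix an integer $t_0\ge0$. Suppose that a set $\mathsf B$ contains all actuators and no sensors. Suppose also that all but $g$ of the links entering $\mathsf B$ have delay greater than $2t_0$. Consider a window of times $\mathcal I=\{t_1,\dots,t_1+t_0\}$.

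**Lemma 4.** *For any linear controller of width $k$, or any $k$-bit controller, there is a $\sigma$-field $\mathcal G$ with the following properties. The inputs $u(t+1+t_0)$, $t\in\mathcal I$, are $\mathcal G$-measurable. If $v_\alpha$ are orthonormal elements of $\mathcal H$, independent of the measurements taken before $t_1$, then*

$$
\sum_\alpha|\mathbb E(v_\alpha\mid\mathcal G)|^2\le3gk(t_0+1).
$$

*Proof.* Let $\mathcal G$ be generated by the measurements before $t_1$ and the messages sent into $\mathsf B$ on the $g$ fast links during $[t_1,t_1+2t_0]$. Every other message that enters $\mathsf B$ by time $t_1+2t_0$ was sent before $t_1$. This proves measurability.

In the linear case, the new messages add at most $gk(2t_0+1)$ dimensions to a Gaussian space orthogonal to the $v_\alpha$. The sum is at most this dimension.

In the bit case, put $\phi_\alpha=|\mathbb E(v_\alpha\mid\mathcal G)|^2$. The Gaussian maximum entropy bound gives

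$$
I(v_\alpha;\mathcal G)\ge-\tfrac12\ln(1-\phi_\alpha)\ge\phi_\alpha/2 .
$$

By independence, these mutual informations sum to at most the entropy of the new messages. That entropy is at most $gk(2t_0+1)\ln2$. ∎

Below, a bar denotes an average over $t\in\mathcal I$. The window is taken late enough that start-up effects have ended. A lower bound on the cost of every such window is a lower bound on the long-run cost.

### 5.2 The Ring Problem

Assume that the distance from sensor $i$ to actuator $i$ exceeds $t_0$. Let $\theta,v_1,\dots,v_n$ be independent unit white noises, with $v_j$ entering at sensor $j$. For a sufficiently large $\tau$, take

$$
y_j(t)=\theta(t-\tau)+v_j(t).
$$

Write $\theta$, $v_j$, $y_j$ and $u_i$ for $\theta(t-\tau)$, $v_j(t)$, $y_j(t)$ and $u_i(t+1+t_0)$. Let $\mu=\frac1n\sum_iu_i$. The regulated outputs are delayed copies of $u_i-\mu$ and $\mu-\theta$, so the cost per step is

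$$
\sum_i|u_i-\mu|^2+|\mu-\theta|^2. \tag{10}
$$

The actuators must therefore estimate $\theta$ and agree with one another.

This plant can be built on a spanning tree by broadcasting $\theta$, collecting $\mu$ and broadcasting $\mu$. Hence $r=2$. Furthermore,

$$
\operatorname{cond}(P_{12})=\sqrt n,\qquad\operatorname{cond}(P_{21})=\sqrt{n+1},\qquad\|P_{11}\|=1 .
$$

The minimum error in estimating $\theta$ gives $J_0\ge1/(n+1)$. Since $2n\le M$, it follows that $\kappa\le M^{3/2}$.

**Lemma 5.** *Under the conditions of Section 5.1, every controller for this plant has cost at least $1/(3gk+1)$.*

*Proof.* The variable $\theta-\sum_jv_j$ is uncorrelated with every measurement, so it is independent of $\mu$. The delay constraint makes $u_i$ independent of $v_i$. Therefore

$$
\chi:=\overline{\mathbb E\,\mu\theta}=\overline{\sum_i\mathbb E\,\mu v_i}=\overline{\sum_i\mathbb E\,(\mu-u_i)v_i}.
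$$

In the last expression, $v_i$ can be replaced by $\mathbb E(v_i\mid\mathcal G)$. Lemma 4 and Cauchy–Schwarz give

$$
\chi^2\le3gk\ \overline{\sum_i|u_i-\mu|^2}.
$$

Also, $\overline{|\mu-\theta|^2}\ge(1-\chi)^2$. The average of (10) is thus at least $\chi^2/(3gk)+(1-\chi)^2$, whose minimum is $1/(3gk+1)$. ∎

*Proof of Theorem 2(b).* Let $M=2n$. Place sensor $j$ at position $j$ and actuator $i$ at position $n+i$. Their distance is $n-|i-j|$. Take $t_0=n-1$ and $g=2$. By Lemma 5, every controller has cost at least $1/(7k)$.

A controller of unlimited width that is $s$ steps slower can let $u_i$ be the mean of the $y_j$ with $|i-j|>s$. This omits at most $2s+1$ sensors. Suppose that $2s+1\le n/2$. Then

$$
\Big|u_i-\frac1n\sum_jy_j\Big|^2\le\frac{2(2s+1)}{n^2},\qquad|u_i-\theta|^2\le\frac2n .
$$

Since $\mu$ minimizes the sum of squared deviations of the $u_i$, the cost (10) is at most $4(s+1)/n$. For larger $s$, the zero controller has cost $1$ and meets the same bound. Hence

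$$
J_s\le4(s+1)/n, \tag{11}
$$

and the result follows. ∎

### 5.3 General Blocks

The next lemma finds a ring-like subgraph in any large block. A *bundle* is a union of paths that share the same two distinct ends.

**Lemma 6.** *Fix $\Delta$. For large $b$, a 2-connected graph with $b$ vertices and degrees at most $\Delta$ contains a subgraph of the following form. Two edges of a cycle, possibly of length two, are replaced by bundles. The interiors of the bundles are disjoint from each other and from the cycle, and each has at least $c'_\Delta b^{1/13}$ vertices, for a constant $c'_\Delta>0$.*

*Proof.* Let $p$ be the largest number of vertices on a path. Dirac's theorem [17] states that a 2-connected graph with a path of length $\ell$ has a cycle of length at least $\sqrt{2\ell}$. If $p\ge b^{2/13}$, the two halves of such a cycle are the required bundles.

Suppose now that $p<b^{2/13}$. In a depth-first search tree, descend from the root for as long as some child has more than $b/2$ vertices in its subtree. Deleting this path leaves components of size at most $b/2$.

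Start with any cycle through the root. Add each missing vertex of the path by an ear, using Menger's theorem. This produces a 2-connected subgraph $\mathsf Z$ that contains the path and has at most $p^2$ vertices.

Deleting $\mathsf Z$ leaves at most $\Delta p^2$ components, each of size at most $b/2$. For large $b$, one has $p^2\le b/4$, so two of these components have at least $b/(4\Delta p^2)$ vertices each.

By Menger's theorem, each vertex of a component lies on a path through that component joining two distinct vertices of $\mathsf Z$. There are at most $p^4/2$ pairs of ends. Each of the two components therefore contains the interior of a bundle with at least $b/(2\Delta p^6)\ge b^{1/13}/(2\Delta)$ interior vertices.

Represent the two bundles by new edges added to $\mathsf Z$. Any two edges of a 2-connected multigraph lie on a common cycle, which proves the lemma. ∎

*Proof of Theorem 1(b).* Apply Lemma 6 to the largest block, and put $n=\lfloor c'_\Delta b^{1/13}\rfloor$, which is at least $2$ for large $b$.

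A bundle together with an edge between its ends is 2-connected. It therefore has an $st$-ordering [18]: its ends come first and last, and every other vertex has both an earlier and a later neighbor. Inserting these orderings into the cycle gives a cyclic order on the whole subgraph.

Choose $n$ interior vertices of one bundle as sensors and $n$ of the other as actuators, numbering both in the cyclic order. Place the subgraph, in this order, at distinct integer points of a circle of length $2nM$. Put sensor $j$ at $jM$ and actuator $i$ at $(n+i)M$.

Give each link of the subgraph the length of the arc that it spans as its delay. Give every other link the delay $2nM$. The orderings provide monotone paths in both directions around the circle. Hence the distance from sensor $j$ to actuator $i$ is $M(n-|i-j|)$.

Use the plant of Section 5.2 with $t_0=nM-1$. Let $\mathsf B$ be the interior of the actuator bundle. At most $2\Delta$ fast links enter $\mathsf B$, so every controller has cost at least $1/(7\Delta k)$ by Lemma 5. Each actuator can use all sensors but its own, so the calculation leading to (11) gives $J_0\le4/n$. The ratio is at least $n/(28\Delta k)$. ∎

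### 5.4 Small Condition Numbers

In the previous plant, the cost of the missing readings is spread over $n$ actuators in one step, which requires a condition number polynomial in $n$. The next plant spreads it through a binary tree, one level at a time.

*Proof of Theorem 3(b).* Take a complete binary tree of depth $\ell\ge1$. Assign two coordinates of $\mathbb R^n$ to each vertex $v$, so that $n=2(2^{\ell+1}-1)$. Write $|v|$ for the depth of $v$, and denote the root by $0$.

Let $p_v$ and $q_v$ equal $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ on the coordinates of $v$, and zero elsewhere. If $v$ has children $v'$ and $v''$, define

$$
\omega_v=p_v+\frac{q_{v'}+q_{v''}}{\sqrt2},\qquad\psi_v=p_v-(q_{v'}+q_{v''}).
$$

For a leaf, set $\omega_v=\psi_v=p_v$. Vectors belonging to different vertices involve disjoint subsets of the orthonormal basis $\{p_v,q_v\}$.

Let $\Pi_\omega$ and $\Pi_\psi$ project onto the spans of the two families. With $\lambda=12(\ell+1)$, put

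$$
F_L=\Pi_\omega+\lambda(I-\Pi_\omega),\qquad F_R=\Pi_\psi+\lambda(I-\Pi_\psi),\qquad X=p_0p_0^T .
$$

Use a ring with $M=2n$ and $t_0=n-1$, with sensors and actuators placed as in the proof of Theorem 2(b). Let $y(t)=F_Rw(t-\tau)$, and let the regulated output be a delayed copy of $F_L(u(t+n)-Xy(t))$. Time arguments are again suppressed.

Order the coordinates by a depth-first traversal of the tree. The term of $\Pi_\omega$ or $\Pi_\psi$ belonging to $v$ needs one coupling in each direction, within the arc occupied by the subtree of $v$. A link lies in at most $\ell+1$ such arcs. The rank-one matrix $X$ needs only a bounded number of further couplings per link. Hence $r=O(\ell)$.

*Unlimited width.* Let $\delta_v$ be the common diagonal of $p_vp_v^T$ and $q_vq_v^T$. The diagonal of $\omega_v\psi_v^T$ is $\delta_v-(\delta_{v'}+\delta_{v''})/\sqrt2$ at an internal vertex and $\delta_v$ at a leaf. The diagonal of

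$$
E_0=\sum_v2^{-|v|/2}\omega_v\psi_v^T
$$

therefore telescopes to $\delta_0$, the diagonal of $X$. So $u=(X-E_0)y$ obeys the delays. Since $F_LE_0F_R=E_0$,

$$
J_0\le\|E_0\|_F^2\le6(\ell+1). \tag{12}
$$

*Limited width.* Let $\Lambda$ be diagonal, with entry $2^{-|v|/2}$ on both coordinates of $v$. Then $\|\Lambda\|_F^2=2(\ell+1)$. Moreover, $\omega_v^T\Lambda\psi_{\bar v}=0$ unless $v$ and $\bar v$ are the same leaf. It follows that

$$
F_L^{-1}\Lambda F_R^{-1}=2^{-\ell/2}\sum_{\text{leaves }v}p_vp_v^T+\Xi,\qquad
\|\Xi\|_F^2\le\frac{2(\ell+1)}{\lambda^2}=\frac1{72(\ell+1)}. \tag{13}
$$

The vector $\xi=F_R^{-1}w$ satisfies $\mathbb E\,\xi y^T=I$. Thus $\xi_i$ is independent of every measurement except the reading of sensor $i$ that actuator $i$ cannot use. Consequently $\mathbb E\,u^T\Lambda\xi=0$. With $\zeta=F_L(u-Xy)$, this gives

$$
\mathbb E\,\zeta^TF_L^{-1}\Lambda F_R^{-1}w=-p_0^T\Lambda p_0=-1. \tag{14}
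$$

Equation (14) holds for every controller that obeys the delays. The matrix in (13) has squared Frobenius norm at most $2$, so $J_0\ge1/2$. Both $P_{12}$ and $P_{21}$ have condition number $\lambda$, and $\|P_{11}\|\le\lambda^2$. Hence $\kappa\le\sqrt2\lambda^4=O(\log^4M)$.

For a leaf $v$, one has $p_v^T\zeta=p_v^Tu$, which is $\mathcal G$-measurable. Insert (13) into (14), average over a window, and apply Lemma 4 with $g=2$ to the variables $p_v^Tw$. Cauchy–Schwarz yields

$$
1\le\left(\overline{|\zeta|^2}\right)^{1/2}\left(\frac1{\sqrt{72(\ell+1)}}+\sqrt{\frac{6k}{2^\ell}}\right).
$$

If $k\le2^\ell/(432(\ell+1))$, the cost is at least $18(\ell+1)$. By (12), this is at least $3J_0$. Since $2^\ell\ge M/8$, the proof is complete. ∎

## 6 Conclusion

This paper classifies networks of bounded degree by the width needed to approach the optimal $\mathcal H_2$ cost for their delay pattern, for stable and locally coupled plants. When the shortest routes between two groups of stations share a hub, the traffic can be compressed at a price logarithmic in the condition number. Two competing routes are enough to remove this property. On a ring, forwarding every measurement is then optimal in the worst case up to a constant factor, unless extra delay is accepted.

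Several gaps remain. The exponent $1/13$ in Theorem 1(b) has not been optimized, and that statement chooses the link delays as well as the plant. The powers of $\kappa$ in the two parts of Theorem 3 do not match. The upper bounds count real numbers and place no limit on the period or memory of the controller. It would be useful to know whether they can be met by time-invariant controllers, or with quantized messages.
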